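\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclarePairedDelimiterX\inner[2]{\langle}{\rangle}{#1,#2}

\title{On the stability of the equivalence between a Hessian-free inequality and Lipschitz continuous Hessian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bo\c{t}, Dao, Liu, Louren\c{c}o and Marumo showed that a Jensen-type inequality characterizes the maps with Lipschitz derivative from a Hilbert space to a reflexive Banach space. We extend this result to all normed domains and Banach targets, and to inequalities that hold only up to an additive error $\varepsilon$. In dimension $d$, a map satisfying the inexact inequality is within $O(d\varepsilon/\eta)$ of a map satisfying the exact one with a constant $1+\eta$ times larger, for $0<\eta\le1$. This order is optimal for every norm on the domain. For the Euclidean norm, the optimal distance is $\bigl(1+\frac{d-c}{\eta\sqrt{2\pi e}}\bigr)\varepsilon$ with $0\le c\le3$. For gradients and Hilbert-valued maps, the best product of the losses in the distance and in the constant drops from $d$ to $\sqrt d$, up to logarithmic factors.
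\end{abstract}

\section{Introduction}

A Lipschitz continuous Hessian allows nonconvex minimization to be accelerated by methods that never evaluate it \cite{CDHS}. To analyze one such method, Marumo and Takeda \cite[Lemma~3.1]{MT} derived a Jensen-type inequality involving gradients alone. Bo\c{t} et al.\ then proved that this inequality characterizes the smoothness assumption behind it.

Given points $x_1,\dots,x_n$ in a normed space and weights $\lambda_1,\dots,\lambda_n\ge0$ with sum $1$, we write
\[
\bar x\coloneqq\sum_{i=1}^n\lambda_ix_i,\qquad V\coloneqq\sum_{1\le i<j\le n}\lambda_i\lambda_j\norm{x_i-x_j}^2 .
\]

\begin{theorem}[{\cite[Theorem~1]{BDLLM}}]\label{thm:old}
Let $X$ be a Hilbert space, $Y$ a reflexive Banach space and $L>0$. A continuous map $F\colon X\to Y$ has an $L$-Lipschitz Fr\'echet derivative if and only if, for all choices of points and weights,
\begin{equation}\label{eq:exact}
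\norm[\Big]{F(\bar x)-\sum_{i=1}^n\lambda_iF(x_i)}\le\frac L2V.
\end{equation}
\end{theorem}

The Hessian-free inequality of \cite{MT} is the case $F=\nabla f$. The extension of Theorem~\ref{thm:old} to other spaces is left open in \cite[Section~3]{BDLLM}. The theorem also says nothing about perturbed maps, such as inexact gradients. A perturbation of size $\varepsilon/2$ can destroy \eqref{eq:exact}, and what remains is
\begin{equation}\label{eq:inexact}
\norm[\Big]{F(\bar x)-\sum_{i=1}^n\lambda_iF(x_i)}\le\frac L2V+\varepsilon.
\end{equation}
This leads to two questions.
\begin{quote}
What does \eqref{eq:exact} characterize in general normed spaces? If only \eqref{eq:inexact} holds, how far can $F$ be from the maps that satisfy \eqref{eq:exact} with almost the same constant?
\end{quote}

We answer both. All spaces are real, $L>0$, and $|\cdot|$ denotes a norm induced by an inner product. We let $\cJ(L,\varepsilon)$ be the class of continuous maps $F\colon X\to Y$ that satisfy \eqref{eq:inexact} for all $n$ and all points and weights. We call $F(\bar x)-\sum_i\lambda_iF(x_i)$ the \emph{Jensen gap} and write $\norm{F}_\infty\coloneqq\sup_x\norm{F(x)}$. The first answer contains Theorem~\ref{thm:old}.

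\begin{theorem}\label{thm:exact}
Let $X$ be a normed space, $Y$ a Banach space and $F\colon X\to Y$ continuous. The following are equivalent:
\begin{enumerate}[$(i)$]
\item $F$ is Fr\'echet differentiable and $\norm{(F'(x)-F'(y))(x-y)}\le L\norm{x-y}^2$ for all $x,y\in X$;
\item $F\in\cJ(L,0)$;
\item \eqref{eq:exact} holds for $n=2$.
\end{enumerate}
These conditions hold if $F'$ is $L$-Lipschitz. Conversely, they imply that $F'$ is $2L$-Lipschitz, and that it is $L$-Lipschitz if $X$ is an inner product space.
\end{theorem}

For $\eta>0$, let $A_X(\eta)$ be the infimum of the numbers $A$ with the following property: for every Banach space $Y$, all $L,\varepsilon>0$ and every $F\colon X\to Y$ in $\cJ(L,\varepsilon)$, there is
\[
G\in\cJ((1+\eta)L,0)\quad\text{with}\quad\norm{F-G}_\infty\le A\varepsilon .
\]
When $X$ is a Hilbert space, the first requirement says exactly that $G'$ is $(1+\eta)L$-Lipschitz. Our main result is the following, in which
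\[
\kappa\coloneqq(2\pi e)^{-1/2}=0.2419\ldots
\]

\begin{theorem}\label{thm:main}
Let $X$ be a normed space and $\eta>0$.
\begin{enumerate}[$(i)$]
\item If $\dim X=\infty$, then $A_X(\eta)=\infty$. If $\dim X=d<\infty$, then
\[
\frac{d}{8\eta}\le A_X(\eta)\le9d+\frac d\eta .
\]
\item If $X$ is a Euclidean space of dimension $d\ge4$, then
\[
1+\kappa\,\frac{d-3}{\eta}\le A_X(\eta)\le1+\kappa\,\frac d\eta ,
\]
and the upper bound holds for $d\le3$ as well.
\end{enumerate}
\end{theorem}

The upper bounds use \eqref{eq:inexact} only for $n=2$, whereas the examples behind the lower bounds satisfy it for all $n$. The examples for $(i)$ have finite-dimensional targets.

Suppose that we accept a distance $A\varepsilon$ and a Lipschitz constant $BL$ for $G'$. By Theorem~\ref{thm:main}, the best product $AB$ valid for all targets on $\R^d$ is of order $d$. Hilbert targets behave much better.

\begin{theorem}\label{thm:hilbert}
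Let $X=\R^d$ be Euclidean, $\varepsilon>0$ and $N\coloneqq\lceil\frac12\log_2d\rceil$.
\begin{enumerate}[$(i)$]
\item If $Y$ is a Hilbert space and $F\in\cJ(L,\varepsilon)$, then there is a map $G$ such that
\[
G'\text{ is }(2N+2)\sqrt d\,L\text{-Lipschitz}\quad\text{and}\quad\norm{F-G}_\infty\le(16N+2)\varepsilon .
\]
If $Y=\R^d$ and $F$ is a gradient, then $G$ can be chosen to be a gradient.
\item For every $B>0$ there is a gradient $F\colon\R^d\to\R^d$ in $\cJ(L,\varepsilon)$ such that $\norm{F-G}_\infty\ge\frac{\sqrt d}{4B}\varepsilon$ for every $G\colon\R^d\to\R^d$ with $BL$-Lipschitz derivative.
\end{enumerate}
\end{theorem}

In the original setting of gradients and Hessians, these results read as follows.

\begin{corollary}\label{cor}
Let $\varepsilon,\eta>0$ and let $(A,B)$ be $(1+\kappa d/\eta,\,1+\eta)$ or $(16N+2,\,(2N+2)\sqrt d)$. For every $f\in C^1(\R^d)$ with $\nabla f\in\cJ(L,\varepsilon)$, there is a function $g$ with $BL$-Lipschitz Hessian and $\norm{\nabla f-\nabla g}_\infty\le A\varepsilon$. This statement fails for every positive pair with $AB<\sqrt d/4$.
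\end{corollary}

Much of Theorem~\ref{thm:exact} has antecedents. For scalar functions, the relations between $(i)$, $(iii)$ and the Lipschitz continuity of $F'$ are in Kry\v{s}tof and Zaj\'{\i}\v{c}ek \cite[Sections~2--4]{KZ}; see also Berger et al.\ \cite{BAJN} and the converse Taylor theorem in \cite{HJ}. The factor $2$ is attained by $x_1^2-x_2^2$ on $\ell_\infty^2$ \cite[Example~5]{BAJN}. What Theorem~\ref{thm:exact} adds is that, for any norm, two points control all $n$ with no loss in the constant.

For $\varepsilon>0$, the existence of an approximation on $\R^d$ with some dimension-dependent losses is classical: it is the equivalence of the second modulus of smoothness and the $K$-functional \cite{JS}. To our knowledge, the sharp bounds above are new. Their closest relative is a first-order statement, Bourgain's almost extension theorem \cite{Bou}, which Begun \cite{Beg} reproved by convolution. Our upper bounds follow that approach. In the first-order problem the loss depends on the norm: it is of order $\sqrt d$ for $\ell_2^d$ and can be $d^{1-o(1)}$ for $\ell_1^d$; see Naor \cite{Naor}. By contrast, the order in Theorem~\ref{thm:main} is the same for all norms. Scalar functions on Hilbert space suffer no dimensional loss, by the ideas of Lasry--Lions and Ilmanen (Lemma~\ref{lem:scalar} below). Qualitative obstructions to smoothing Lipschitz maps into $\ell_2$, of the kind quantified in Theorem~\ref{thm:hilbert}$(ii)$, are due to Tsar'kov \cite{Tsa}.

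\section{Proof of Theorem~\ref{thm:exact}}

Write $\Delta_h^2F(x)\coloneqq F(x+h)-2F(x)+F(x-h)$. With two equal weights, \eqref{eq:inexact} becomes
\begin{equation}\label{eq:mid}
\norm{\Delta_h^2F(x)}\le L\norm h^2+2\varepsilon .
\end{equation}
Let $Z$ be a standard Gaussian vector for a Euclidean norm $|\cdot|$ on a finite-dimensional space. For a continuous map $F$ of polynomial growth, put $P_tF(x)\coloneqq\E F(x+\sqrt tZ)$. Then $P_tF$ is smooth, $P_tF\to F$ pointwise as $t\downarrow0$, and differentiation of the Gaussian density gives
\begin{align}
(P_tF)'(x)h&=t^{-1/2}\,\E\bigl[\inner Zh\,F(x+\sqrt tZ)\bigr],\label{eq:d1}\\
(P_tF)''(x)[h,h]&=t^{-1}\,\E\bigl[(\inner Zh^2-|h|^2)\,F(x+\sqrt tZ)\bigr].\label{eq:d2}
\end{align}
The next lemma is used in all three theorems. Its point is that the coefficient of $L$ is exactly $1$.

\begin{lemma}\label{lem:gauss}
Let $(X,\norm\cdot)$ be finite-dimensional, let $|\cdot|$ be any Euclidean norm on $X$, and let $Y$ be a Banach space. Suppose that $F\colon X\to Y$ is continuous and satisfies \eqref{eq:inexact} for $n=2$, with $\varepsilon\ge0$. Then $F$ grows at most quadratically and
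\[
\norm{(P_tF)''(x)[h,h]}\le L\norm h^2+\frac{2\kappa\varepsilon}{t}|h|^2\qquad\forall x,h\in X,\ t>0 .
\]
\end{lemma}

\begin{proof}
For $\norm x\ge1$, apply \eqref{eq:inexact} to $0$ and $x$, with weight $1/\norm x$ on $x$. This gives $\norm{F(x)}\le\frac L2\norm x^2+(2C+\varepsilon)\norm x$, where $C$ bounds $\norm F$ on the unit ball.

Assume that $|h|=1$ and let $\gamma$ be the standard normal density. By \eqref{eq:d2} and conditioning on the component of $Z$ orthogonal to $h$, it suffices to prove that
\begin{equation}\label{eq:1d}
\norm[\Big]{\int_\R(s^2-1)u(s)\gamma(s)\dd s}\le Lt\norm h^2+2\kappa\varepsilon
\end{equation}
for $u(s)=F(z+s\sqrt t\,h)$ and any $z\in X$.

Since $(s\gamma)'=(1-s^2)\gamma$ and $\gamma(1)=\kappa$, the functions $(1-s^2)\gamma/(2\kappa)$ on $[-1,1]$ and $(s^2-1)\gamma/\kappa$ on $(1,\infty)$ are probability densities. Let $a$ and $b$ be independent random variables with these respective densities. As $\E a=0$,
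\begin{equation}\label{eq:mixture}
\int_\R(s^2-1)u(s)\gamma(s)\dd s=2\kappa\,\E\Bigl[\frac{b+a}{2b}u(b)+\frac{b-a}{2b}u(-b)-u(a)\Bigr].
\end{equation}
The bracket is a two-point Jensen gap up to sign, so its norm is at most $\frac L2t\norm h^2(b^2-a^2)+\varepsilon$. The identity \eqref{eq:mixture} also holds for $u(s)=s^2$, where it reads $2=2\kappa\,\E(b^2-a^2)$. This proves \eqref{eq:1d}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The implication $(ii)\Rightarrow(iii)$ is trivial, and an $L$-Lipschitz derivative clearly satisfies $(i)$.

\paragraph{$(i)\Rightarrow(ii)$.}
Put $z_i\coloneqq\bar x+s(x_i-\bar x)$ and $\psi(s)\coloneqq\sum_i\lambda_iF(z_i)$ for $s\in[0,1]$. Using $x_i-\bar x=\sum_j\lambda_j(x_i-x_j)$ and pairing the terms $(i,j)$ and $(j,i)$, we get
\[
\psi'(s)=\sum_{i<j}\lambda_i\lambda_j\bigl(F'(z_i)-F'(z_j)\bigr)(x_i-x_j).
\]
Since $z_i-z_j=s(x_i-x_j)$, condition $(i)$ gives $\norm{\psi'(s)}\le sLV$. By the mean value inequality, $\norm{\psi(1)-\psi(0)}\le\frac L2V$, which is \eqref{eq:exact}.

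\paragraph{$(iii)\Rightarrow(i)$ and the Lipschitz bounds.}
Let $K=L$ if $X$ is an inner product space and $K=2L$ otherwise. We first show that
\begin{equation}\label{eq:mixed}
\norm{F(x+h+k)-F(x+h)-F(x+k)+F(x)}\le K\norm h\norm k .
\end{equation}
Let $\tilde F$ be the restriction of $F(x+\cdot)$ to the span of $h$ and $k$. By Lemma~\ref{lem:gauss} with $\varepsilon=0$, each symmetric bilinear map $S=(P_t\tilde F)''(z)$ satisfies $\norm{S[v,v]}\le L\norm v^2$. Thus, for unit vectors $v,w$,
\[
\norm{S[v,w]}\le\tfrac L4\bigl(\norm{v+w}^2+\norm{v-w}^2\bigr)\le K .
\]
Integrating over the parallelogram spanned by $h,k$ and letting $t\downarrow0$ gives \eqref{eq:mixed}.

Next, set $D_s\coloneqq(F(x+sh)-F(x))/s$. Condition $(iii)$ for the points $x$ and $x+th$ gives $\norm{D_s-D_t}\le\frac L2(t-s)\norm h^2$ for $0<s<t$. Hence $T_xh\coloneqq\lim_{s\downarrow0}D_s$ exists in $Y$, and
\begin{equation}\label{eq:taylor}
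\norm{F(x+h)-F(x)-T_xh}\le\tfrac L2\norm h^2 .
\end{equation}
The map $T_x$ is positively homogeneous, and it is additive by \eqref{eq:mixed} applied to $sh,sk$. It is therefore linear. It is bounded by \eqref{eq:taylor} and the continuity of $F$, so $F'(x)=T_x$. Applying \eqref{eq:mixed} to $sh,k$ and dividing by $s$ gives $\norm{F'(x+k)-F'(x)}\le K\norm k$ in the limit. Finally, $(i)$ follows by adding \eqref{eq:taylor} for the pairs $(x,y-x)$ and $(y,x-y)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}

From now on we take $L=\varepsilon=1$. This is no restriction, since we may replace $F$ by $\varepsilon^{-1}F(\sqrt{\varepsilon/L}\,\cdot\,)$ and rescale $G$ in the same way. We use two known results.

\begin{theorem}[John \cite{John}, for the minimal ellipsoid]\label{thm:john}
Every $d$-dimensional normed space carries a Euclidean norm $|\cdot|\le\norm\cdot$, vectors $u_1,\dots,u_m$ and numbers $c_1,\dots,c_m>0$ such that
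\[
|u_j|=\norm{u_j}=1,\qquad\sum_jc_ju_ju_j^\top=I,\qquad\sum_jc_j=d .
\]
\end{theorem}

\begin{theorem}[A case of {\cite[Theorem~3.1]{BSS}}]\label{thm:bss}
If $v_1,\dots,v_m\in\R^d$ and $\sum_jv_jv_j^\top=I$, then there are $s_j\ge0$, at most $9d$ of them nonzero, with $I\preceq\sum_js_jv_jv_j^\top\preceq4I$.
\end{theorem}

We begin with the upper bounds.

\begin{lemma}\label{lem:upper}
If $\dim X=d$, then $A_X(\eta)\le9d+d/\eta$. If $X$ is moreover Euclidean, then $A_X(\eta)\le1+\kappa d/\eta$.
\end{lemma}

\begin{proof}
Let $F\in\cJ(1,1)$ and $t\coloneqq2\kappa/\eta$. If $|\cdot|\le\norm\cdot$ is any Euclidean norm, then Lemma~\ref{lem:gauss} shows that $G=P_tF$ satisfies $\norm{G''(x)[h,h]}\le(1+\eta)\norm h^2$. Integrating along segments and using Theorem~\ref{thm:exact}, we obtain $G\in\cJ(1+\eta,0)$.

To estimate $F-G$, note that \eqref{eq:mid} gives, for every centered Gaussian vector $W$,
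\begin{equation}\label{eq:error}
\norm{\E F(x+W)-F(x)}=\tfrac12\norm{\E\Delta_W^2F(x)}\le\tfrac12\E\norm W^2+1 .
\end{equation}
In the Euclidean case, $W=\sqrt tZ$ yields $\norm{F-G}_\infty\le td/2+1=1+\kappa d/\eta$.

In the general case, take $|\cdot|,u_j,c_j$ from Theorem~\ref{thm:john} and apply Theorem~\ref{thm:bss} to the vectors $\sqrt{c_j}\,u_j$. We obtain $\Sigma=\sum_jb_ju_ju_j^\top$ with at most $9d$ nonzero coefficients $b_j\ge0$ and $I\preceq\Sigma\preceq4I$. In particular, $\sum_jb_j\le4d$. We define $G$ using the Euclidean norm $\inner{\Sigma^{-1}h}{h}^{1/2}$, which is at most $|h|\le\norm h$. Then
\[
G(x)=\E F\Bigl(x+\sum_j\sqrt{tb_j}\,\xi_ju_j\Bigr)
\]
with independent standard normal variables $\xi_j$. Add the nonzero terms of the sum one at a time, applying \eqref{eq:error} conditionally at each step. This gives
\[
\norm{F-G}_\infty\le\sum_{j:\,b_j>0}\Bigl(\frac{tb_j}2+1\Bigr)\le\frac{4\kappa d}\eta+9d\le\frac d\eta+9d .\qedhere
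\]
\end{proof}

For the lower bounds we average over translations, a standard device in nonlinear Banach space theory \cite{BL}. As $X$ is an abelian group, it has an \emph{invariant mean}: a positive, translation-invariant linear functional $\M$ on the bounded functions $X\to\R$ with $\M1=1$. We extend it linearly to complex functions. For bounded $\phi,\psi$ we have $|\M\phi|\le\M|\phi|$ and
\begin{equation}\label{eq:parts}
\M[\psi\,\Delta_h^2\phi]=\M[\phi\,\Delta_h^2\psi],\qquad\M[\Delta_h^2\phi]=0 .
\end{equation}
In both examples below, a quadratic coordinate uses up the constant $1$, which leaves only $\eta$ for the other coordinates of $G$.

\begin{lemma}\label{lem:lower}
If $\dim X\ge d$, then there are a finite-dimensional space $Y$ and a map $F\colon X\to Y$ in $\cJ(1,1)$ such that $\norm{F-G}_\infty\ge d/(8\eta)$ for all $G\in\cJ(1+\eta,0)$.
\end{lemma}

\begin{proof}
Let $Q$ be the quotient map of $X$ by a closed subspace of codimension $d$, and apply Theorem~\ref{thm:john} to the quotient space. The functionals $\ell_j(x)\coloneqq\inner{u_j}{Qx}$ satisfy
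\begin{equation}\label{eq:frame}
\sum_jc_j\ell_j(x)^2=|Qx|^2\le\norm x^2 .
\end{equation}
Put $\omega\coloneqq2\sqrt\eta$ and regard $Y\coloneqq\R\times\mathbb C^m$ as a real space. Define its norm and the map $F$ by
\begin{gather*}
\norm{(s,z)}\coloneqq\max\Bigl\{|s|+\tfrac12\max_j|z_j|,\ \omega^{-2}\sum_jc_j|z_j|\Bigr\},\\
F(x)\coloneqq\bigl(\tfrac12|Qx|^2,\ e^{\ii\omega\ell_1(x)},\dots,e^{\ii\omega\ell_m(x)}\bigr).
\end{gather*}
Let $(s,z)$ be a Jensen gap of $F$. Then $|s|\le V/2$ and $|z_j|\le2$. Theorem~\ref{thm:exact}, applied to $r\mapsto e^{\ii\omega r}$, also gives $|z_j|\le\frac{\omega^2}2\sum_{a<b}\lambda_a\lambda_b\ell_j(x_a-x_b)^2$. By \eqref{eq:frame}, $\omega^{-2}\sum_jc_j|z_j|\le V/2$. Hence $F\in\cJ(1,1)$.

Let $G=(G_0,G_1,\dots,G_m)\in\cJ(1+\eta,0)$ with $\delta\coloneqq\norm{F-G}_\infty<\infty$, and set $a_j\coloneqq\M[e^{-\ii\omega\ell_j}G_j]$. Fix $j$ and $h\in X$ with $Qh=u_j$, so that $\ell_j(h)=1$. By \eqref{eq:mid},
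\[
\Delta_{rh}^2G_0+\tfrac12|\Delta_{rh}^2G_j|\le(1+\eta)r^2\norm h^2\qquad\forall r>0 .
\]
Since $G_0-F_0$ and $G_j$ are bounded, \eqref{eq:parts} gives
\[
\M[\Delta_{rh}^2G_0]=r^2,\qquad\M[e^{-\ii\omega\ell_j}\Delta_{rh}^2G_j]=(2\cos\omega r-2)a_j .
\]
Therefore $r^2+(1-\cos\omega r)|a_j|\le(1+\eta)r^2\norm h^2$. Divide by $r^2$, let $r\downarrow0$, and take the infimum over $h$. As $\inf\norm h=\norm{u_j}=1$, we get $|a_j|\le2\eta/\omega^2=1/2$. Consequently,
\[
\delta\ge\omega^{-2}\sum_jc_j\M|F_j-G_j|\ge\omega^{-2}\sum_jc_j|1-a_j|\ge\frac d{2\omega^2}=\frac d{8\eta}.\qedhere
\]
\end{proof}

To reach the constant $\kappa$, we need to know that no kernel, even a signed one, does essentially better than the Gaussian. This is the content of the following Hardy-type inequality.

\begin{lemma}\label{lem:hardy}
Let $d\ge4$ and let $\mu$ be a finite signed measure on $\R^d$ such that
\begin{equation}\label{eq:mu}
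\Bigl|\int\Delta_h^2\psi\dd\mu\Bigr|\le B|h|^2\norm\psi_\infty\qquad\forall h\in\R^d,\ \psi\in C_0(\R^d).
\end{equation}
If $\Psi$ is continuous, radial and compactly supported, with $0\le\Psi(x)\le|x|^{-2}$, then
\[
\int\Psi\dd\mu\le\frac B{4\kappa(d-3)} .
\]
\end{lemma}

\begin{proof}
Averaging $\mu$ over the orthogonal group preserves \eqref{eq:mu} and $\int\Psi\dd\mu$. Convolution with a radial, compactly supported mollifier preserves \eqref{eq:mu} and changes the integral arbitrarily little. We may thus assume that $\mu$ has a smooth density $p(x)=\varphi(|x|)$ which, together with all its derivatives, is integrable and vanishes at infinity.

By \eqref{eq:mu} and Fatou's lemma, $\norm{\partial_1^2p}_1\le B$. Also $\int\partial_1^2p=0$. Hence
\begin{equation}\label{eq:osc}
\int\psi\,\partial_1^2p\dd x\le\frac B2
\end{equation}
for every measurable $\psi$ with values in an interval of length $1$. With $r=|x|$ and $u=x_1/r$, we have
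\[
\partial_1^2p=\varphi''(r)u^2+\frac{\varphi'(r)}r(1-u^2).
\]

We choose $\psi$ so that the second term drops out. Let $U$ be the first coordinate of a uniformly distributed point of the unit sphere, and put $\theta\coloneqq\E(dU^2-1)^+$. Define $\beta(u)\coloneqq\mathbf 1_{\{du^2>1\}}-c$, where $c\in(0,1)$ is such that $\E[(1-U^2)\beta(U)]=0$. Since $\E(dU^2-1)=0$,
\[
\theta=\E[(dU^2-1)\beta(U)]=(d-1)\,\E[U^2\beta(U)].
\]
The function $\psi=\mathbf 1_{\{\varphi''(r)>0\}}\beta(u)$ takes values in $[-c,1-c]$. In polar coordinates, \eqref{eq:osc} becomes
\[
\frac\theta{d-1}\int\varphi''(|x|)^+\dd x\le\frac B2 .
\]
Now $\varphi(s)=\int_s^\infty(r-s)\varphi''(r)\dd r$ for $s>0$, and $\int_0^r(r-s)s^{d-3}\dd s=\frac{r^{d-1}}{(d-1)(d-2)}$. Tonelli's theorem therefore gives
\begin{equation}\label{eq:hardy}
\int\Psi\dd\mu\le\int\frac{\varphi(|x|)^+}{|x|^2}\dd x\le\frac1{(d-1)(d-2)}\int\varphi''(|x|)^+\dd x\le\frac B{2(d-2)\theta}.
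\end{equation}

It remains to estimate $\theta$. The density of $U$ is $C_d(1-u^2)^{(d-3)/2}$, where the log-convexity of $\Gamma$ gives
\[
C_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\ge\sqrt{\frac{d-2}{2\pi}} .
\]
An antiderivative of $(du^2-1)(1-u^2)^{(d-3)/2}$ is $-u(1-u^2)^{(d-1)/2}$. Using $(1-1/d)^{d-1}\ge1/e$, we find
\[
\theta=\frac{2C_d}{\sqrt d}\Bigl(1-\frac1d\Bigr)^{(d-1)/2}\ge2\kappa\sqrt{\frac{d-2}d}.
\]
Since $(d-2)^3-d(d-3)^2=3d-8>0$, it follows that $(d-2)\theta\ge2\kappa(d-3)$. Inserting this in \eqref{eq:hardy} finishes the proof.
\end{proof}

The next example takes values in a space of signed densities. Targets of this kind are also used for the first-order problem \cite[Proposition~6]{Naor}.

\begin{lemma}\label{lem:sharp}
If $X=\R^d$ is Euclidean and $d\ge4$, then $A_X(\eta)\ge1+\kappa(d-3)/\eta$.
\end{lemma}

\begin{proof}
We construct $F$, turn any approximation of $F$ into a measure satisfying \eqref{eq:mu}, and then apply Lemma~\ref{lem:hardy}.

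\paragraph{(1) The map $F$.}
Put $R^2\coloneqq2\kappa(d-3)/\eta$ and
\[
\Phi(x)\coloneqq\begin{cases}R^2-\frac12|x|^2,&|x|\le R,\\ \frac12(2R-|x|)^2,&R\le|x|\le2R,\\ 0,&|x|\ge2R.\end{cases}
\]
This function is $C^1$ and, on each piece, the eigenvalues of its Hessian lie in $[-1,1]$. Thus $\nabla\Phi$ is $1$-Lipschitz. The inequalities $2R^2s^2-s^4\le R^4$ and $s(2R-s)\le R^2$ show that $0\le\Phi(x)\le R^4/(2|x|^2)$.

Fix $r\in(0,R)$ and a probability density $\rho$ supported in $\{|x|\le r\}$. Let $L_0^1$ consist of the functions in $L^1(\R^d)$ with integral zero. On the Banach space $Y\coloneqq\R\times L_0^1$, define
\[
\norm{(s,v)}\coloneqq\tfrac12\norm v_1+\max\{|s|,\norm{\Phi*v}_\infty\},\qquad F(x)\coloneqq\bigl(\tfrac12|x|^2,\ \rho(\cdot-x)-\rho\bigr).
\]
The map $F$ is continuous. If $(s,v)$ is a Jensen gap of $F$, then $|s|=V/2$ and $\norm v_1\le2$. Moreover, $(\Phi*v)(z)$ is a Jensen gap of the function $x\mapsto(\Phi*\rho)(z-x)$, whose gradient is $1$-Lipschitz. So $\norm{\Phi*v}_\infty\le V/2$ by Theorem~\ref{thm:exact}, and $F\in\cJ(1,1)$.

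\paragraph{(2) The averaged kernel.}
Let $G=(G_0,G_1)\in\cJ(1+\eta,0)$ with $\delta\coloneqq\norm{F-G}_\infty<\infty$. Put $w_x\coloneqq G_1(x)+\rho$, so that $\norm{w_x}_1\le1+2\delta$. By the Riesz representation theorem, there is a finite signed measure $\mu$ with
\[
\int\psi\dd\mu=\M_x\int\psi(y-x)w_x(y)\dd y\qquad\forall\psi\in C_0(\R^d),
\]
where $\M_x$ is the mean in the variable $x$. Translation invariance gives
\[
\int\Delta_h^2\psi\dd\mu=\M_x\int\psi(y-x)\bigl(\Delta_h^2G_1(x)\bigr)(y)\dd y .
\]
By \eqref{eq:mid}, $\frac12\norm{\Delta_h^2G_1(x)}_1\le(1+\eta)|h|^2-\Delta_h^2G_0(x)$. By \eqref{eq:parts}, $\M[\Delta_h^2G_0]=|h|^2$. Hence \eqref{eq:mu} holds with $B=2\eta$.

\paragraph{(3) The distance from $F$ to $G$.}
Let $\chi$ be continuous and radial, with $0\le\chi\le1$, equal to $1$ for $|x|\le r$ and to $0$ for $|x|\ge2r$. The function $v_x\coloneqq\rho(\cdot-x)-w_x=F_1(x)-G_1(x)$ has integral zero. Therefore
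\[
\int(\chi+\Phi)(y-x)v_x(y)\dd y\le\tfrac12\norm{v_x}_1+\norm{\Phi*v_x}_\infty\le\delta .
\]
Taking the mean in $x$, we obtain
\[
\delta\ge\int(\chi+\Phi)\rho\dd y-\int(\chi+\Phi)\dd\mu .
\]
The first integral is at least $1+R^2-r^2/2$. For the second, note that $\chi+\Phi\le(4r^2+R^4/2)|x|^{-2}$ and $B/(4\kappa(d-3))=R^{-2}$. Lemma~\ref{lem:hardy} now yields
\[
\delta\ge1+\frac{R^2}2-\frac{r^2}2-\frac{4r^2}{R^2}.
\]
Since $r$ can be arbitrarily small, $A_X(\eta)\ge1+R^2/2=1+\kappa(d-3)/\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds are Lemma~\ref{lem:upper}. The lower bound in $(i)$ is Lemma~\ref{lem:lower}, which applies with every $d$ when $\dim X=\infty$. The lower bound in $(ii)$ is Lemma~\ref{lem:sharp}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hilbert}}

By Lemma~\ref{lem:hardy}, a convolution kernel alone cannot be expected to save a power of $d$. We combine convolution with a nonlinear correction at each dyadic scale. Recall that $V=\sum_i\lambda_i|x_i-\bar x|^2$ in a Hilbert space.

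The first lemma is a form of Ilmanen's insertion lemma; see \cite{LL,Ber}. We include a proof by the convex envelope method, which is used in \cite{ALM}.

\begin{lemma}\label{lem:scalar}
Let $X$ be a Hilbert space and let $f\colon X\to\R$ belong to $\cJ(L,\varepsilon)$. Then there is a function $g$ with $L$-Lipschitz gradient and $\norm{f-g}_\infty\le\varepsilon$.
\end{lemma}

\begin{proof}
Put $q\coloneqq\frac L2|\cdot|^2$ and define
\[
v(x)\coloneqq\sup\sum_i\lambda_i\bigl(f(x+h_i)-q(h_i)\bigr),\qquad g(x)\coloneqq\inf\sum_i\lambda_i\bigl(v(x+h_i)+q(h_i)\bigr),
\]
both taken over all finite convex combinations with $\sum_i\lambda_ih_i=0$. By \eqref{eq:inexact}, $f\le v\le f+\varepsilon$ and $f-\varepsilon\le g\le v$.

For such combinations, $\sum_i\lambda_iq(x+h_i)=q(x)+\sum_i\lambda_iq(h_i)$. Thus $v-q$ is the concave envelope of $f-q$, and $g+q$ is the convex envelope of $v+q$. The same identity gives
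\[
g(x)-q(x)=\inf\sum_i\lambda_i\bigl((v-q)(x+h_i)+2q(h_i)\bigr),
\]
which is concave as an infimum of concave functions. The convex function $g+q$ is locally bounded, hence continuous. The convexity of $g+q$ and the concavity of $g-q$ amount to condition $(iii)$ of Theorem~\ref{thm:exact}, so $\nabla g$ is $L$-Lipschitz.
\end{proof}

We also use Kirszbraun's theorem: a Lipschitz map from a subset of a Hilbert space into a Hilbert space extends to the whole space with the same constant (see \cite[Chapter~1]{BL}).

\begin{lemma}\label{lem:net}
Let $Y$ be a Hilbert space, let $\Lambda,\sigma>0$, and let $U\colon\R^d\to Y$ be continuous with $|U(x)-U(y)|\le\Lambda|x-y|+\sigma$ for all $x,y$. Then there is a $2\Lambda$-Lipschitz map $H$ with $\norm{U-H}_\infty\le4\sigma$. If $U$ is a gradient, then $H$ can be chosen to be a gradient.
\end{lemma}

\begin{proof}
Put $r\coloneqq\sigma/\Lambda$. On a maximal $r$-separated subset of $\R^d$, the map $U$ is $2\Lambda$-Lipschitz. Let $H$ be a Kirszbraun extension of this restriction. Every point is within $r$ of the subset, so $\norm{U-H}_\infty\le(\Lambda r+\sigma)+2\Lambda r=4\sigma$.

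If $U=\nabla u$, then integration along segments gives
\begin{equation}\label{eq:rem}
|u(x+h)-u(x)-\inner{U(x)}h|\le\frac\Lambda2|h|^2+\sigma|h|\le\Lambda|h|^2+\frac{\sigma^2}{2\Lambda}.
\end{equation}
Averaging this with $x=\bar x$ and $h=x_i-\bar x$ shows that $u\in\cJ(2\Lambda,\sigma^2/(2\Lambda))$. Lemma~\ref{lem:scalar} provides $w$ such that $H\coloneqq\nabla w$ is $2\Lambda$-Lipschitz and $\norm{u-w}_\infty\le\sigma^2/(2\Lambda)$. For $|h|=r$, compare \eqref{eq:rem} with the Taylor expansion of $w$:
\[
|\inner{U(x)-H(x)}h|\le\frac{\sigma^2}\Lambda+\Bigl(\frac\Lambda2r^2+\sigma r\Bigr)+\Lambda r^2=\frac72\sigma r .
\]
Hence $\norm{U-H}_\infty\le4\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hilbert}]
As before, we take $L=\varepsilon=1$.

\paragraph{$(i)$ The approximation.}
Applying Lemma~\ref{lem:scalar} to $\inner yF$ for each unit vector $y\in Y$, we obtain
\begin{equation}\label{eq:mixed2}
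|F(x+h+k)-F(x+h)-F(x+k)+F(x)|\le|h||k|+4 .
\end{equation}
Put $t_j\coloneqq2^j/d$ and $U_j\coloneqq F-P_{t_j}F$. Since $P_{t_j}P_{t_j}=P_{t_{j+1}}$, we have the telescoping identity
\begin{equation}\label{eq:tele}
F=U_0+\sum_{j=0}^{N-1}P_{t_j}U_j+P_{t_N}F .
\end{equation}
Taking expectations in \eqref{eq:mixed2} with $k=\sqrt{t_j}Z$ gives $|U_j(x+h)-U_j(x)|\le\sqrt{dt_j}\,|h|+4$. By Lemma~\ref{lem:net}, there are $2\sqrt{dt_j}$-Lipschitz maps $H_j$ with $\norm{U_j-H_j}_\infty\le16$. Define
\[
G\coloneqq\sum_{j=0}^{N-1}P_{t_j}H_j+P_{t_N}F .
\]
By \eqref{eq:error}, $\norm{U_0}_\infty\le3/2$. Thus \eqref{eq:tele} gives $\norm{F-G}_\infty\le16N+3/2$.

By \eqref{eq:d1}, each $(P_{t_j}H_j)'$ is Lipschitz with constant $2\sqrt{dt_j}/\sqrt{t_j}=2\sqrt d$. Since $t_N\ge d^{-1/2}$, Lemma~\ref{lem:gauss} and Theorem~\ref{thm:exact} show that $(P_{t_N}F)'$ is Lipschitz with constant $1+2\kappa\sqrt d\le2\sqrt d$. Hence $G'$ is $(2N+2)\sqrt d$-Lipschitz.

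Finally, $P_t\nabla f=\nabla P_tf$ whenever $\nabla f$ is continuous and has polynomial growth. If $F$ is a gradient, then so are the $U_j$. We can then choose the $H_j$ to be gradients, and $G$ is one too.

\paragraph{$(ii)$ The example.}
Put $\tau\coloneqq1/(2B)$, $s_j(x)\coloneqq\sin(\inner x{e_j}/\tau)$ and $F\coloneqq\sqrt2\,\tau(s_1,\dots,s_d)$. This map is a gradient and is $\sqrt2$-Lipschitz. Its Jensen gaps have norm at most $\sqrt2\sum_i\lambda_i|x_i-\bar x|\le\sqrt{2V}\le V/2+1$, so $F\in\cJ(1,1)$.

Let $G'$ be $B$-Lipschitz and $\delta\coloneqq\norm{F-G}_\infty<\infty$. Translation by $\frac\pi2\tau e_j$ shows that $\M s_j^2=1/2$, whence $\M|s_j|\le1/\sqrt2$. By \eqref{eq:parts} and \eqref{eq:mid}, for $r>0$,
\[
\bigl(2-2\cos(r/\tau)\bigr)\,|\M[s_jG_j]|=\bigl|\M[s_j\Delta_{re_j}^2G_j]\bigr|\le Br^2/\sqrt2 .
\]
Letting $r\downarrow0$ gives $|\M[s_jG_j]|\le B\tau^2/\sqrt2$. Therefore
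\[
\M[s_j(F_j-G_j)]\ge\frac{\tau-B\tau^2}{\sqrt2}=\frac1{4\sqrt2\,B}.
\]
By the Cauchy--Schwarz inequality, $\M(F_j-G_j)^2\ge1/(16B^2)$. Summing over $j$ yields $\delta^2\ge d/(16B^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the first pair, the approximation in Lemma~\ref{lem:upper} is $P_t\nabla f=\nabla P_tf$. The second pair and the last assertion follow from Theorem~\ref{thm:hilbert}.
\end{proof}

\section{Final remarks}

Theorem~\ref{thm:main} determines $A_X(\eta)$ within a factor of $80$ for every finite-dimensional norm and every $\eta\le1$. For Euclidean spaces it identifies the leading constant as $d\to\infty$. It also shows that one cannot take $\eta=0$ for general targets, even on the real line, in contrast with the scalar case of Lemma~\ref{lem:scalar}.

Two questions remain for Hilbert targets. The bounds on $AB$ in Theorem~\ref{thm:hilbert} differ by a factor of order $\log^2d$, and we do not know whether it can be removed. We also do not know the optimal distance when the Lipschitz constant may only double. Our results place it between $\sqrt d\,\varepsilon/8$ and $(1+\kappa d)\varepsilon$.

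{\small
\begin{thebibliography}{99}
\bibitem{ALM} D.~Azagra, E.~Le~Gruyer, and C.~Mudarra. Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. \emph{J. Funct. Anal.}, 274:3003--3032, 2018.
\bibitem{BSS} J.~Batson, D.~A. Spielman, and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41:1704--1721, 2012. arXiv:0808.0163.
\bibitem{Beg} B.~Begun. A remark on almost extensions of Lipschitz functions. \emph{Israel J. Math.}, 109:151--155, 1999.
\bibitem{BL} Y.~Benyamini and J.~Lindenstrauss. \emph{Geometric Nonlinear Functional Analysis, Vol.~1}. American Mathematical Society, 2000.
\bibitem{BAJN} G.~O. Berger, P.-A. Absil, R.~M. Jungers, and Yu.~Nesterov. On the quality of first-order approximation of functions with H\"older continuous gradient. \emph{J. Optim. Theory Appl.}, 185:17--33, 2020.
\bibitem{Ber} P.~Bernard. Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova}, 124:221--229, 2010.
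\bibitem{BDLLM} R.~I. Bo\c{t}, M.~N. Dao, T.~Liu, B.~F. Louren\c{c}o, and N.~Marumo. On the equivalence of a Hessian-free inequality and Lipschitz continuous Hessian. arXiv:2504.17193, 2025.
\bibitem{Bou} J.~Bourgain. Remarks on the extension of Lipschitz maps defined on discrete sets and uniform homeomorphisms. In \emph{Geometrical Aspects of Functional Analysis}, Lecture Notes in Math. 1267, pages 157--167. Springer, 1987.
\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. ``Convex until proven guilty'': Dimension-free acceleration of gradient descent on non-convex functions. In \emph{Proc. 34th ICML}, pages 654--663, 2017.
\bibitem{HJ} P.~H\'ajek and M.~Johanis. \emph{Smooth Analysis in Banach Spaces}. De Gruyter, 2014.
\bibitem{John} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}, pages 187--204. Interscience, 1948.
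\bibitem{JS} H.~Johnen and K.~Scherer. On the equivalence of the $K$-functional and moduli of continuity and some applications. In \emph{Constructive Theory of Functions of Several Variables}, Lecture Notes in Math. 571, pages 119--140. Springer, 1977.
\bibitem{KZ} V.~Kry\v{s}tof and L.~Zaj\'{\i}\v{c}ek. Functions on a convex set which are both $\omega$-semiconvex and $\omega$-semiconcave. arXiv:2103.00524, 2021.
\bibitem{LL} J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. \emph{Israel J. Math.}, 55:257--266, 1986.
\bibitem{MT} N.~Marumo and A.~Takeda. Parameter-free accelerated gradient descent for nonconvex minimization. \emph{SIAM J. Optim.}, 34:2093--2120, 2024.
\bibitem{Naor} A.~Naor. Impossibility of almost extension. \emph{Adv. Math.}, 384, 2021. arXiv:2009.11373.
\bibitem{Tsa} I.~G. Tsar'kov. Smoothing of Hilbert-valued uniformly continuous maps. \emph{Izv. Math.}, 69:791--803, 2005.
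\end{thebibliography}
}
\end{document}
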